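# ANCHOR-FDE: TIGHT SAMPLE–DIMENSION TRADE-OFFS FOR ENCODING MAXSIM IN FIXED TOKEN DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Fixed-Dimensional Encoding (FDE) replaces the MaxSim score of multi-vector retrieval by one inner product. Recent methods shorten FDEs by fitting the encoder to a small sample of documents, without seeing any query. We determine how much such a sample can help when the token dimension $d\ge5$ is fixed. We require each query to have root-mean-square score error at most $\epsilon$, averaged over the corpus and the randomness of fitting. For worst-case corpora and small $\epsilon$, the least dimension attainable from $n$ sampled documents is

$$\Theta_d\Big(\epsilon^{-(d-2)}\,\min\{n+1,\ \epsilon^{-2/3}\}^{-(d-4)/2}\Big).$$

Adapting to the corpus therefore lowers the exponent from $d-2$ to $2(d-1)/3$, and $\Theta_d(\epsilon^{-2/3})$ documents are necessary and sufficient for the full gain. The upper bound holds for every corpus and every document length. The lower bound holds for arbitrary nonlinear encoders, already on two-token documents. We also show that selecting repetitions from a constant-factor larger random pool cannot lower the exponent.

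## 1 INTRODUCTION

Single-vector retrieval scores a document with one inner product, for which fast indexes exist. Multi-vector retrieval, introduced by ColBERT [16], keeps one vector per token and uses the **MaxSim score**, which matches every query token to its best document token. MUVERA [9] connects the two. It hashes tokens into random buckets and concatenates the bucket contents into an FDE. For sets of at most $m$ tokens, additive error $\epsilon$ costs dimension $(m/\epsilon)^{O(1/\epsilon^2)}$, up to logarithmic factors. This is nearly optimal when tokens have high dimension and every score must be accurate [14].

AC-FDE [3] shows experimentally that looking at the documents gives shorter encodings. It samples part of the corpus, keeps the random repetitions with the best query-independent score, and compresses them by PCA. Its analysis bounds the distortion of a repetition and the stability of the sampled subspaces, but does not bound the final dimension needed for a given error. This leaves the **value of adaptivity** open. Does every corpus admit a shorter encoding, even if nothing is known about the queries? If so, how many documents must be inspected to find it?

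We answer both questions for mean squared error over the corpus and fixed token dimension $d\ge5$. First, we show that **one averaged document controls the distortion of the whole corpus**. This yields dimension $O_d(\epsilon^{-2(d-1)/3})$ for every corpus, and a bound on the spectrum of every MaxSim matrix. Second, we give **Anchor-FDE**, which uses only $n$ sampled documents. Its dimension decreases like $n^{-(d-4)/2}$ until $n$ reaches $\epsilon^{-2/3}$. Third, we prove a **matching lower bound at every $n$**. Finally, we show that any method that linearly compresses a corpus-independent FDE must start from dimension $\Omega_d(\epsilon^{-(d-2)})$.

**Contribution** Our main contribution is the dependence on the sample size in Theorem 3.1, with no logarithmic gap. The upper bound needs no assumption on eigengaps, bucket geometry or the query distribution. The constants depend on $d$, and we do not improve MUVERA's dimension-free bound. If query tokens lie on a few smooth low-dimensional patches, their dimension replaces $d-1$ in the upper bound (Corollary 6.3).

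## 2 PRELIMINARIES

### 2.1 Multi-vector Retrieval

Queries $Q$ and documents $P$ are nonempty finite sets of unit vectors in $\mathbb R^d$. We use the normalized score

$$S(Q,P)=\frac{\mathrm{MaxSim}(Q,P)}{|Q|}=\frac1{|Q|}\sum_{q\in Q}h_P(q),\qquad h_P(q)=\max_{p\in P}\langle q,p\rangle .$$

A *corpus* is a probability distribution $\nu$ on documents. A finite collection is identified with its uniform distribution. Throughout, $k=d-1$, and $c,C$ denote positive constants that depend only on $k$ and may change between occurrences. All maps are measurable, and ties are broken by a fixed rule.

### 2.2 Encodings Fitted on a Sample

An *$n$-sample scheme* of dimension $D$ receives independent documents $P_1,\dots,P_n\sim\nu$ and may use randomness. It outputs a query map $F$ and a document map $G$ with values in $\mathbb R^D$. These maps are otherwise arbitrary. The case $n=0$ is a corpus-independent encoding such as MUVERA. We write $n=\infty$ when the scheme is given $\nu$ itself.

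Fix a length limit $m\in\{2,3,\dots,\infty\}$. The scheme has *error at most $\epsilon$* if, for every corpus $\nu$ of documents with at most $m$ tokens and every query $Q$,

$$\mathbb E\big(\langle F(Q),G(P)\rangle-S(Q,P)\big)^2\le\epsilon^2. \tag{1}$$

The expectation is over the sample, the scheme's randomness, and an independent $P\sim\nu$. The query may depend on $\nu$, but not on these random choices. Let $D^*(\epsilon,n)$ be the least dimension of such a scheme.

### 2.3 Charts and Local Rules

Let $X=[-1,1]^k$. For a unit vector $q$, the point $q/\|q\|_\infty$ lies on one of the $2d$ facets of $[-1,1]^d$. We call each facet a *chart*. It is parametrized by a map $\iota$ that inserts a coordinate $\pm1$ into $x\in X$. If $q/\|q\|_\infty=\iota(x)$, then

$$h_P(q)=\|q\|_\infty\, f_P(x),\qquad f_P(x):=h_P(\iota(x)). \tag{2}$$

The function $f_P$ belongs to the class $\mathcal F$ of convex 1-Lipschitz functions on $\mathbb R^k$.

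Fix a mesh $\delta\in\{1,\frac12,\frac14,\dots\}$. A *local rule at $x$* is a finitely supported probability vector $\lambda$ with mean $x$, supported within distance $\sqrt k\,\delta$ of $x$. Its *gap* is

$$e_\lambda(f)=\sum_u\lambda_u f(u)-f(x),\qquad\text{and}\qquad 0\le e_\lambda(f)\le\sqrt k\,\delta\quad\text{for } f\in\mathcal F. \tag{3}$$

For a mesh $s$ and $z\in s\mathbb Z^k$, let $w_{s,z}(x)=\prod_i(1-|x_i-z_i|/s)_+$. The multilinear interpolant of $f$ is $I_sf(x)=\sum_z w_{s,z}(x)f(z)$. The weights $(w_{\delta,z}(x))_z$ form a local rule at $x$, which we call the *grid rule*.

## 3 METHOD OVERVIEW

**Theorem 3.1.** *Fix $d\ge5$. There are $\epsilon_0,c,C>0$, depending only on $d$, such that for all $m\ge2$, all $0<\epsilon\le\epsilon_0$ and all $n\in\{0,1,\dots,\infty\}$,*

$$c\,\epsilon^{-(d-2)}\,\bar n^{-(d-4)/2}\ \le\ D^*(\epsilon,n)\ \le\ C\,\epsilon^{-(d-2)}\,\bar n^{-(d-4)/2},\qquad \bar n:=\min\{n+1,\epsilon^{-2/3}\}.$$

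The upper bound is Theorem 6.1, and the lower bound is Theorem 7.1. The upper bound is attained by Algorithm 1, run separately on each chart.

> **Algorithm 1: Offline construction of Anchor-FDE**
>
> **Input:** corpus $\nu$, sample size $n$, mesh $\delta$ with $n\delta\le1$.
>
> **Stage 1:** Sample $P_1,\dots,P_n$ and form the average $H=\frac1n\sum_jf_{P_j}$.
>
> **Stage 2:** Divide $X$ into cubes of side $\delta$, called *buckets*. Mark a bucket *heavy* if its score (4) exceeds $\delta/n$, and *light* otherwise. If $n=0$, all buckets are light and Stages 1 and 3 are skipped.
>
> **Stage 3:** Place a set $\mathcal A$ of *anchors* near the heavy buckets (Theorem 4.3).
>
> **Stage 4:** Independently draw the maps $\Phi,\Gamma$ of Theorem 5.1, with $D_1=\lceil(n+1)\delta^{1-k}\rceil$.
>
> **Stage 5:** Encode each document $P$ as $\big(\Gamma(f_P)\,\|\,(f_P(u))_{u\in\mathcal A}\big)$.

Grid interpolation has error of order $\delta$ only where a document's best token changes sharply. For one document this affects few buckets, which allows compression. However, many documents may change their best token near the same query. A sample of size $n$ locates the places where more than about a $1/n$ fraction do so. After these places are refined, the mean squared error is $O(\delta^2/n)$.

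## 4 ADAPTIVE BUCKET SELECTION

We first treat a fully known corpus, where a short argument gives explicit constants (§4.1). We then give the refinement used by Algorithm 1 (§4.2).

### 4.1 Query-Independent Distortion Bound

Let $g_P(q)$ be a token of $P$ attaining $h_P(q)$, and let $\bar g(q)=\mathbb E_{P\sim\nu}\,g_P(q)$. Given unit vectors $u_1,\dots,u_B$, define the *keys* $z_b=u_b+\bar g(u_b)$. Send a query token $q$ to the bucket $b$ that maximizes $\langle q,z_b\rangle$.

Block $b$ of $F(Q)$ is the sum of the query tokens in bucket $b$, divided by $|Q|$. Block $b$ of $G(P)$ is $g_P(u_b)$. This is an FDE with a single repetition and dimension $dB$.

**Theorem 4.1.** *Let $d\ge2$ and $0<\delta\le1$. For every corpus there are $B\le2d(6/\delta)^{d-1}$ unit vectors for which $e(Q,P)=S(Q,P)-\langle F(Q),G(P)\rangle$ satisfies, simultaneously for all queries,*

$$0\le e(Q,P)\le2\delta\ \text{ for all }P,\qquad \mathbb E_P\,e(Q,P)\le\delta^2/2,\qquad \mathbb E_P\,e(Q,P)^2\le\delta^3 .$$

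The proof is given in Appendix A. Applying the theorem to a finite corpus and using the Eckart–Young theorem gives an unconditional guarantee for PCA on the scores.

**Corollary 4.2.** *Let $0<\delta\le1$. Take any $M$ queries and $N$ documents in dimension $d\ge2$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $(S(Q_i,P_j))_{i,j}$. If $D\ge2d^2(6/\delta)^{d-1}$, then $\sum_{\ell>D}\sigma_\ell^2\le MN\delta^3$.*

**Remark 1.** *MUVERA's systematic underestimation is identified in [3] as a source of lost recall. Here a one-sided error is useful, because the mean absolute error then equals the signed mean error. The latter depends only on $\bar g$, which describes the Minkowski average of the sets $\operatorname{conv}(P)$. Encoding the corpus thus reduces to approximating one convex body.*

### 4.2 Scoring and Refining Buckets

For $H\in\mathcal F$ and a bucket $R$ with center $z_R$, define

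$$\mathrm{Score}(R)=I_\delta H(z_R)-H(z_R). \tag{4}$$

This is the mean of $H$ over the corners of $R$ minus its value at the center.

**Theorem 4.3.** *Let $H\in\mathcal F$, $n\ge1$ and $n\delta\le1$.*

1. *At every point of a light bucket, the grid rule has $e_\lambda(H)\le2^k\delta/n$.*
2. *There is a set $\mathcal A\subset\mathbb R^k$ of at most $Cn\delta^{1-k}$ anchors such that every point of a heavy bucket has a local rule $\lambda$ supported on $\mathcal A$ with $e_\lambda(H)\le k\delta/n$.*
3. *If $n\delta=1$, part 2 remains true when every bucket is declared heavy.*

The proof is given in Appendix B. The anchors are images of grid points under the proximal map of $H$. This map concentrates them where $H$ bends and adds few elsewhere.

## 5 DIMENSIONALITY REDUCTION AND SAMPLING

### 5.1 Compressing the Grid

Storing the grid takes about $\delta^{-k}$ coordinates. Convexity limits the total size of the corrections between successive grids, so a random projection can store them in fewer.

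**Theorem 5.1.** *Let $k\ge4$ and $D_1\ge1$. There are random maps $\Phi:X\to\mathbb R^{3^k+D_1}$ and $\Gamma:\mathcal F\to\mathbb R^{3^k+D_1}$ such that, for all $x\in X$ and $f\in\mathcal F$,*

$$\mathbb E\big(\langle\Phi(x),\Gamma(f)\rangle-I_\delta f(x)\big)^2\le C\delta^{3-k}/D_1 .$$

The proof is given in Appendix C.

### 5.2 Generalization from the Sample

The rules of Theorem 4.3 are accurate for the sample average. We need them to be accurate for unseen documents, although there may be far more anchors than sampled documents.

**Theorem 5.2.** *Fix $x\in X$ and $n\ge1$. Let $f,f_1,\dots,f_n$ be i.i.d. elements of $\mathcal F$, and let $H=\frac1n\sum_jf_j$. If $\lambda$ is a local rule at $x$ chosen in any way from $f_1,\dots,f_n$, then*

$$\mathbb E\,e_\lambda(f)\le16\,\mathbb E\,e_\lambda(H)+C\delta/n .$$

The proof is given in Appendix D. The rate $1/n$ is possible because gaps are nonnegative.

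## 6 ONLINE QUERY PROCESSING WITH ANCHOR-FDE

> **Algorithm 2: Query encoding**
>
> 1. For each $q\in Q$, find its chart and its point $x\in X$.
> 2. If the bucket of $x$ is light, form $(\Phi(x)\,\|\,0)$.
> 3. Otherwise form $(0\,\|\,\lambda)$, where $\lambda$ minimizes $e_\lambda(H)$ among local rules at $x$ supported on $\mathcal A$. This is a linear program.
> 4. Multiply by $\|q\|_\infty$ and put zeros in the blocks of the other charts.
> 5. Return the average $F(Q)$ of these vectors over $q\in Q$.

**Theorem 6.1.** *Let $d\ge5$, $n\ge0$ and $n\delta\le1$. For every corpus and any document length, Anchor-FDE has dimension at most $C(n+1)\delta^{-(d-2)}$ and error at most $C\delta/\sqrt{n+1}$. Consequently, the upper bound of Theorem 3.1 holds.*

A small average error does not by itself protect the best document. At the largest useful sample size we can omit the random projection and obtain a guarantee for candidate generation.

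**Corollary 6.2.** *Take $n=1/\delta$ and declare every bucket heavy. The resulting encoding has dimension $O_d(\delta^{-(d-1)})$ and never underestimates a score. Fix a query $Q$, a document $P^*$ and $\gamma>0$. Documents that are ranked at least as high as $P^*$ but have true score at most $S(Q,P^*)-\gamma$ make up an expected fraction at most $C\delta^2/\gamma$ of the corpus.*

The construction also adapts to low-dimensional queries. In the next statement, $k$ need not equal $d-1$.

**Corollary 6.3.** *Let $k\ge4$ and $0<\epsilon\le1$. Suppose all query tokens lie in the images of $M$ known maps $\chi:[-1,1]^k\to\mathbb S^{d-1}$, whose derivatives are bounded by $L$ and are $L$-Lipschitz in operator norm. For such queries and arbitrary documents, $n$ samples give error $\epsilon$ in dimension*

$$O_{k,L}\big(M\,\epsilon^{-(k-1)}\,\bar n^{-(k-3)/2}\big),$$

*independently of $d$ and $m$.*

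These three statements are proved in Appendix E.

## 7 LIMITS OF SAMPLING AND SELECTION

**Theorem 7.1.** *Let $d\ge5$ and $\epsilon\le\epsilon_0(d)$. Suppose an $n$-sample scheme satisfies (1) for all one-token queries and all corpora of two-token documents. Then its dimension is at least $c\,\epsilon^{-(d-2)}\,\bar n^{-(d-4)/2}$.*

The proof, in Appendix F, uses two constraints. The scheme must be accurate on a uniform corpus. It must also be moderately accurate on every individual document, since that document could have mass $1/(n+1)$ and be missed by the sample.

**Remark 2.** *For finite $n$, the bound already holds for collections of any fixed size $N\ge(n+1)^2$. Draw the $N$ documents independently from $\nu$. With probability at least $1/2$, the $n$ sampled positions and the test position are distinct. In that case their documents are i.i.d. from $\nu$. Error $\epsilon$ on all such collections therefore implies error $\sqrt2\,\epsilon$ on $\nu$.*

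Next consider schemes that begin with a random *parent* map $G_0$ from documents to $\mathbb R^{D_0}$, drawn independently of the corpus. After seeing the entire corpus, such a scheme chooses a matrix $W$, sets $G=WG_0$, and chooses any query map.

**Theorem 7.2.** *Let $d\ge5$ and $\epsilon\le\epsilon_0(d)$. If such a scheme has error at most $\epsilon$ on all corpora of two-token documents, then $D_0\ge c\,\epsilon^{-(d-2)}$.*

The proof is also in Appendix F.

**Remark 3.** *With fixed hyperparameters, AC-FDE has this form, and its parent is the concatenation of all candidate repetitions. Keeping a constant fraction of them, such as the one tenth used in [3], leaves dimension $\Omega_d(\epsilon^{-(d-2)})$ under guarantee (1). Any gain in the exponent must come from PCA. If PCA on $R$ blocks keeps only directions spanned by the $n$ sampled vectors, its dimension is at most $Rn$. Theorem 7.1 then requires $Rn=\Omega_d(\epsilon^{-2(d-1)/3})$. These worst-case statements are consistent with gains on particular benchmarks.*

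## 8 RELATED WORK

**Single-vector encodings of MaxSim** MUVERA [9] is corpus-independent. AC-FDE [3] and LEMUR [12] fit an encoder to the corpus, and EigenLI [4] encodes each document's principal subspace. SIMQ [18] compares data-aware and oblivious partitions under manifold assumptions. Representing items by their scores on anchor queries appears in [23]. The lower bounds of [13, 14] concern entrywise error, and [1] concerns rankings, all with growing token dimension. They allow the encoder to see the whole dataset and do not address sample size.

**Approximation of convex functions** The packing in Appendix A is the argument of Dudley [10] and Bronshtein and Ivanov [5], applied to an average body. The parametrization by a point plus a subgradient is due to Minty [19], and the proximal map to Moreau [20]. Konovalov and Maiorov [17] determine widths of convex Lipschitz functions in $L_1$ of Lebesgue measure. Siegel and Xu [22] obtain the width rate $D^{-3/(2k)}$ for ReLU units in $L_2$ of the ball. The exponent at $n=\infty$ is therefore familiar for uniform data. We show that it is attainable for every corpus and every query, and determine its cost in samples.

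**Tools** Appendix C combines hierarchical surpluses [6] with random projection, following the use of random subspaces for widths [15] and approximate rank [2]. Appendix F combines a spectral rank argument [11] with the Fourier analysis of ridge functions [7]. These standard tools suffice for $n=0$, and we claim no priority for that endpoint. Refining a partition according to a random sample is in the spirit of Clarkson and Shor [8].

## 9 CONCLUSION

For fixed $d\ge5$ and mean squared error, we determined the optimal FDE dimension at every sample size, up to constants. The full benefit of adaptivity needs only $\Theta_d(\epsilon^{-2/3})$ documents, far fewer than the number of coordinates being fitted. The corresponding trade-off for growing $d$ remains open. We have not evaluated Anchor-FDE empirically, and its worst-case constants are too large to predict performance at $d=128$.

## A PROOF OF THEOREM 4.1

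For unit vectors $q,u$, set $z(q)=q+\bar g(q)$ and $e_P(q,u)=\langle q,g_P(q)-g_P(u)\rangle$. Optimality of $g_P(q)$ and $g_P(u)$ gives

$$0\le e_P(q,u)\le\langle q-u,\ g_P(q)-g_P(u)\rangle\le2\|q-u\|. \tag{5}$$

Averaging over $P$ yields $0\le\mathbb E\,e_P(q,u)\le\langle q-u,\bar g(q)-\bar g(u)\rangle$. In particular, $\langle q-u,z(q)-z(u)\rangle\ge0$.

**Step 1: Number of buckets.** Suppose the points $z(u_1),\dots,z(u_B)$ are pairwise more than $\delta$ apart. Consider the convex body

$$K=\{y:\langle y,q\rangle\le1+\mathbb E\,h_P(q)\text{ for all unit }q\}.$$

It lies in the ball of radius 2. The point $z(u)$ belongs to $K$ and attains equality at $q=u$.

Let $\mathbb B$ be the unit ball. The open ball of radius $\delta/2$ around $z(u_b)+\frac\delta2u_b$ therefore lies in $(K+\delta\mathbb B)\setminus K$. These balls are disjoint, because $\langle u_a-u_b,z(u_a)-z(u_b)\rangle\ge0$ keeps their centers more than $\delta$ apart.

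By Steiner's formula and monotonicity of intrinsic volumes [21], $\operatorname{vol}(K+\delta\mathbb B)-\operatorname{vol}(K)$ is monotone under inclusion of convex bodies. Hence

$$B(\delta/2)^d\le(2+\delta)^d-2^d\le d\,\delta\,3^{d-1},$$

so $B\le2d(6/\delta)^{d-1}$. Choose a maximal such family.

**Step 2: Distortion.** For all unit vectors $q,u$,

$$\langle q,z(q)-z(u)\rangle=\tfrac12\|q-u\|^2+\mathbb E\,e_P(q,u)\le\tfrac12\|q-u\|^2+\langle q-u,\bar g(q)-\bar g(u)\rangle\le\tfrac12\|z(q)-z(u)\|^2 .$$

By maximality, some $u_b$ makes the right side at most $\delta^2/2$. The bucket chosen for $q$ minimizes the left side. For that bucket, $\|q-u_b\|\le\delta$ and $\mathbb E\,e_P(q,u_b)\le\delta^2/2$. By (5), also $e_P(q,u_b)\le2\delta$.

Averaging over $q\in Q$ proves the first two claims. The third follows from $e^2\le2\delta e$. □

## B PROOF OF THEOREM 4.3

### B.1 Total Surplus

For $s\in\{\frac12,\frac14,\dots\}$, let $X_s=X\cap s\mathbb Z^k$. The *surplus* of $f$ at $z\in X_s$ is $\beta_{s,z}(f)=I_{2s}f(z)-f(z)$.

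**Lemma B.1.** *For $f\in\mathcal F$, we have $0\le\beta_{s,z}(f)\le\sqrt k\,s$ and $\sum_{z\in X_s}\beta_{s,z}(f)\le Cs^{2-k}$.*

*Proof.* Let $\mathsf M_if(z)=\frac12(f(z+se_i)+f(z-se_i))$, and let $O$ be the set of indices $i$ for which $z_i/s$ is odd. Then $I_{2s}f(z)=(\prod_{i\in O}\mathsf M_i)f(z)$. This is an average over points with mean $z$ that lie within distance $\sqrt k\,s$ of $z$, which proves the first claim.

Put $\theta_i=\mathsf M_if-f\ge0$. Telescoping the product gives

$$\beta_{s,z}(f)=\sum_{i\in O}\Big(\prod_{j\in O,\,j<i}\mathsf M_j\Big)\theta_i(z)\le\sum_{i=1}^k\ \sum_{z'\in X_s:\ \|z'-z\|_\infty\le s}\theta_i(z').$$

The shifted points stay in $X_s$ because odd coordinates are interior.

Along a grid line in direction $i$, the sum of $\theta_i$ telescopes to half the difference of two increments of $f$. It is thus at most $s$. There are $(2/s+1)^{k-1}$ such lines, so the total surplus is at most $k3^ks(2/s+1)^{k-1}$. □

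### B.2 Proof of the Theorem

**Step 1: Light buckets.** Gaps do not change when an affine function is subtracted from $H$. Subtract a supporting affine function at $z_R$, obtaining $\tilde H\ge0$ with $\tilde H(z_R)=0$. For $x\in R$,

$$I_\delta\tilde H(x)-\tilde H(x)\le\sum_{z\text{ a corner of }R}\tilde H(z)=2^k\,\mathrm{Score}(R).$$

This proves part 1.

**Step 2: Number of heavy buckets.** We have $\mathrm{Score}(R)=\beta_{\delta/2,z_R}(H)$. By Lemma B.1, the scores sum to at most $C\delta^{2-k}$. Hence at most $Cn\delta^{1-k}$ buckets are heavy. Let $U$ be their union.

The rest of the proof uses only this count. If $n\delta=1$, the same count bounds the number of all buckets, so part 3 will follow as well.

**Step 3: The anchors.** Put $\tau=n\delta\le1$ and

$$T(z)=\operatorname*{argmin}_{u\in\mathbb R^k}\Big\{H(u)+\frac{\|u-z\|^2}{2\tau}\Big\}.$$

We have $u=T(z)$ exactly when $z=u+\tau g$ for some subgradient $g\in\partial H(u)$. Thus $T$ is onto, and $\|T(z)-z\|\le\tau$.

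For two such triples, convexity gives $\langle u-u',g-g'\rangle\ge0$. Expanding $\|z-z'\|^2$ then shows

$$\|u-u'\|\le\|z-z'\|,\qquad 4\tau\langle u-u',g-g'\rangle\le\|z-z'\|^2. \tag{6}$$

Let $Z=\{z\in\delta\mathbb Z^k:\operatorname{dist}(T(z),U)\le\sqrt k\,\delta\}$ and $\mathcal A=T(Z)$.

**Step 4: Counting the anchors.** Let $E$ be the closed $2\sqrt k\,\delta$-neighborhood of $U$. By Step 2, $\operatorname{vol}(E)\le Cn\delta=C\tau$. Also $E\subset\Omega=[-a,a]^k$, where $a=1+2\sqrt k$.

Since $T$ moves points by at most $\tau$, we have $\operatorname{vol}(T^{-1}\Omega)\le\operatorname{vol}(\Omega)+C\tau$. A 1-Lipschitz map does not increase volume, and $T$ is onto, so $\operatorname{vol}(T^{-1}(\Omega\setminus E))\ge\operatorname{vol}(\Omega\setminus E)$. Subtracting gives

$$\operatorname{vol}(T^{-1}E)\le\operatorname{vol}(E)+C\tau\le C\tau .$$

By (6), the disjoint cubes $z+[0,\delta)^k$ with $z\in Z$ all lie in $T^{-1}E$. Therefore $|\mathcal A|\le C\tau\delta^{-k}=Cn\delta^{1-k}$.

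**Step 5: The local rule.** The map $\tilde T(y)=\sum_{z\in\delta\mathbb Z^k}w_{\delta,z}(y)T(z)$ is continuous and satisfies $\|\tilde T(y)-y\|\le\tau$. Fix $x\in U$. The map $y\mapsto x+y-\tilde T(y)$ sends the closed ball of radius $\tau$ around $x$ into itself. By Brouwer's theorem, some $y$ satisfies $\tilde T(y)=x$.

Give $u_z=T(z)$ the weight $\lambda_z=w_{\delta,z}(y)$. Grid points with positive weight are within $\sqrt k\,\delta$ of one another. By (6), so are their images, whose mean is $x$. Hence these images lie within $\sqrt k\,\delta$ of $x$ and belong to $\mathcal A$. So $\lambda$ is a local rule at $x$.

With $g_z=(z-u_z)/\tau$, the subgradient inequality and (6) give

$$e_\lambda(H)\le\sum_z\lambda_z\langle g_z,u_z-x\rangle=\frac12\sum_{z,z'}\lambda_z\lambda_{z'}\langle g_z-g_{z'},u_z-u_{z'}\rangle\le\frac{k\delta^2}{8\tau}=\frac{k\delta}{8n}.\qquad\square$$

## C PROOF OF THEOREM 5.1

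The function $I_{2s}f$ is multilinear on every cube of the $s$-grid, so $I_sI_{2s}f=I_{2s}f$. Telescoping over $s\in\{\delta,2\delta,\dots,\frac12\}$ gives, for $x\in X$,

$$I_\delta f(x)=I_1f(x)-\sum_s\sum_{z\in X_s}w_{s,z}(x)\,\beta_{s,z}(f)=I_1f(x)+\langle a(x),b(f)\rangle,$$

where

$$a(x)_{s,z}=(\delta/s)^{1/4}w_{s,z}(x),\qquad b(f)_{s,z}=-(s/\delta)^{1/4}\beta_{s,z}(f).$$

The weights at each scale sum to one, so $\|a(x)\|^2\le\sum_s(\delta/s)^{1/2}<4$. Lemma B.1 gives $\sum_z\beta_{s,z}(f)^2\le Cs^{3-k}$. Since $k\ge4$,

$$\|b(f)\|^2\le C\delta^{3-k}\sum_s(s/\delta)^{7/2-k}\le C\delta^{3-k}.$$

Represent $I_1f(x)$ exactly with $3^k$ coordinates. Append $Ja(x)$ to the query vector and $Jb(f)$ to the document vector, where $J$ has $D_1$ rows of independent uniform entries $\pm D_1^{-1/2}$. Then $\langle Ja,Jb\rangle$ has mean $\langle a,b\rangle$ and variance

$$\frac{\|a\|^2\|b\|^2+\langle a,b\rangle^2-2\sum_ia_i^2b_i^2}{D_1}\le\frac{2\|a\|^2\|b\|^2}{D_1}\le\frac{C\delta^{3-k}}{D_1}.\qquad\square$$

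## D PROOF OF THEOREM 5.2

**Lemma D.1.** *Let $\varphi,\varphi_1,\dots,\varphi_n$ be i.i.d. random 1-Lipschitz functions from the unit ball of $\mathbb R^k$ to $[0,1]$. There is a random variable $Y\ge0$ with $\mathbb EY\le C$ such that, for all $v$ simultaneously,*

$$n\,\mathbb E\varphi(v)\le16\sum_{j=1}^n\varphi_j(v)+Y .$$

*Proof.* For $i\ge1$, let $t_i=2^{-i}$. Let $\mathcal N_i$ be a $(t_i/4)$-net of the ball with at most $(9\cdot2^i)^k$ points. For $v'\in\mathcal N_i$, define

$$\pi_i(v')=\Pr[\varphi(v')\ge3t_i/4],\qquad K_i(v')=\#\{j:\varphi_j(v')\ge3t_i/4\}.$$

The count is binomial, so $\mathbb E\,e^{-K_i(v')}\le e^{-(1-1/e)n\pi_i(v')}\le e^{-n\pi_i(v')/2}$.

Set $Y_i=\max_{v'\in\mathcal N_i}\big(n\pi_i(v')/2-K_i(v')\big)_+$. Then $\mathbb E\,e^{Y_i}\le1+|\mathcal N_i|$, and Jensen's inequality gives $\mathbb EY_i\le Ci$.

Given $v$, choose $v'\in\mathcal N_i$ within $t_i/4$ of it. The Lipschitz property gives

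$$n\Pr[\varphi(v)\ge t_i]\le n\pi_i(v')\le2K_i(v')+2Y_i\le2\,\#\{j:\varphi_j(v)\ge t_i/2\}+2Y_i .$$

Every $a\in[0,1]$ satisfies

$$a\le\sum_i2t_i\mathbf 1[a\ge t_i],\qquad \sum_it_i\mathbf 1[a\ge t_i/2]\le4a.$$

Multiply the previous inequality by $2t_i$ and sum over $i$. This proves the claim with $Y=4\sum_it_iY_i$, whose mean is at most $C\sum_ii2^{-i}$. □

*Proof of Theorem 5.2.* Put $r=\sqrt k\,\delta$. Let $g_f$ be the subgradient of $f$ at $x$ of least norm, and define

$$\varphi_f(v)=\frac{f(x+rv)-f(x)-r\langle g_f,v\rangle}{2r},\qquad\|v\|\le1 .$$

This function is 1-Lipschitz and takes values in $[0,1]$. Because $\lambda$ has mean $x$,

$$e_\lambda(f)=2r\sum_u\lambda_u\,\varphi_f\big((u-x)/r\big).$$

Condition on the sample, which fixes $\lambda$. Apply Lemma D.1 at each point $(u-x)/r$ and average with the weights $\lambda_u$. Since $e_\lambda$ is linear, we obtain

$$\mathbb E_f\,e_\lambda(f)\le16\,e_\lambda(H)+2rY/n.$$

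Taking the expectation over the sample completes the proof. □

## E PROOFS FOR SECTION 6

*Proof of Theorem 6.1.* **Step 1: One chart.** This step uses only that the documents give i.i.d. functions in $\mathcal F$. By Theorem 4.3, the dimension is

$$3^k+D_1+|\mathcal A|\le C(n+1)\delta^{1-k}.$$

Fix $x\in X$. Let $\lambda$ be the grid rule if the bucket of $x$ is light, and the rule of Algorithm 2 if it is heavy.

For $n\ge1$, Theorem 4.3 gives $e_\lambda(H)\le C\delta/n$ in both cases. Theorem 5.2 and (3) then give

$$\mathbb E\,e_\lambda(f)\le\frac{C\delta}{n+1},\qquad\mathbb E\,e_\lambda(f)^2\le\frac{C\delta^2}{n+1}. \tag{7}$$

For $n=0$, these bounds follow from (3) alone.

In a heavy bucket, the error of the estimate is exactly $e_\lambda(f)$. In a light bucket, the projection error is added. By Theorem 5.1, its mean square is at most $C\delta^{3-k}/D_1\le C\delta^2/(n+1)$. The total mean squared error is therefore at most $C\delta^2/(n+1)$.

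**Step 2: Whole queries.** Concatenating the charts multiplies the dimension by $2d$. The factor $\|q\|_\infty$ in (2) is at most one. The error for $Q$ is the average of its token errors, so Jensen's inequality preserves the bound.

**Step 3: Parameters.** Given $\epsilon\le1$ and $n$, use only $n'=\lfloor\bar n\rfloor-1$ samples. Then $n'\le n$ and $\bar n/2\le n'+1\le\bar n$.

Let $\delta$ be the largest power of two not exceeding $c_1\epsilon\sqrt{\bar n}$, where $c_1\le1$ is a small constant. Since $\bar n\le\epsilon^{-2/3}$, we have $\delta\le1$ and $n'\delta\le1$. The error is at most $Cc_1\epsilon\le\epsilon$. The dimension is at most

$$C\,\bar n\,(\epsilon\sqrt{\bar n})^{1-k}=C\,\epsilon^{-(k-1)}\,\bar n^{-(k-3)/2}.$$

Substituting $k=d-1$ gives the upper bound of Theorem 3.1. □

*Proof of Corollary 6.2.* Use part 3 of Theorem 4.3. Every token error is now a positive multiple of a gap, with factor at most one. The score error is thus nonnegative, and by (7) its mean is at most $C\delta^2$.

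The estimate for $P^*$ is at least $S(Q,P^*)$. Every document counted in the corollary must therefore be overestimated by at least $\gamma$. Markov's inequality gives the bound. □

*Proof of Corollary 6.3.* For a unit vector $p$, the function $x\mapsto\langle\chi(x),p\rangle$ has an $L$-Lipschitz gradient. Hence

$$f_P(x)=\frac{h_P(\chi(x))+L\|x\|^2/2}{L(1+\sqrt k)}$$

is convex and 1-Lipschitz on $X$. It extends to a member of $\mathcal F$ by $x\mapsto\min_{y\in X}\{f_P(y)+\|x-y\|\}$.

Use the $M$ patches in place of the charts in the proof of Theorem 6.1. Rescale the estimate, and subtract $L\|x\|^2/2$ using one extra coordinate. The constant $c_1$ now depends on $L$ as well. □

## F PROOFS OF THEOREMS 7.1 AND 7.2

### F.1 The Hard Family

Let $x$ range over the unit ball of $\mathbb R^k$, $\omega$ over $\mathbb S^{k-1}$, and $b$ over $[-3,3]$. Norms and inner products of kernels refer to the product of the three uniform probability measures. Define

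$$q_x=\frac{(x,1)}{\sqrt{1+\|x\|^2}},\qquad P_{\omega,b}=\Big\{\pm\frac{(\omega,-b)}{\sqrt{1+b^2}}\Big\},\qquad t=\langle\omega,x\rangle-b .$$

Let $\nu_0$ be the distribution of $P_{\omega,b}$. We have $S(\{q_x\},P_{\omega,b})=|t|/\rho$, where $\rho^2=(1+\|x\|^2)(1+b^2)\le20$.

A kernel $A(x;\omega,b)$ has *rank at most $D$* if it is a sum of $D$ products of a function of $x$ and a function of $(\omega,b)$. An encoding of dimension $D$ gives such a kernel:

$$A=\rho\,\langle F(\{q_x\}),G(P_{\omega,b})\rangle.$$

Its residual $\mathcal R=A-|t|$ is $\rho$ times the score error. For $\delta>0$, define the slab

$$\Sigma_\delta=\{(x,\omega,b):|t|\le(k+2)\delta\}.$$

For each $x$, its section has measure at most $C\delta$. In this appendix, $\delta$ need not be a power of two.

### F.2 A Rank Bound

**Lemma F.1.** *There is $c_0>0$, depending only on $k$, with the following property. Let $0<\delta\le1/(k+2)$. Suppose a random kernel of rank at most $D$ satisfies*

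$$\mathbb E\|\mathcal R\|_2^2\le\alpha,\qquad\mathbb E\|\mathcal R\mathbf 1_{\Sigma_\delta}\|_2^2\le c_0\delta^3 .$$

*Then $D\ge c\,\delta^{3-k}/(\alpha+\delta^3)$.*

*Proof.* By Markov's inequality, some realization satisfies both bounds with their right sides tripled. Fix it.

**Step 1: Removing the affine part.** Let $\Delta_\delta v(b)=v(b+\delta)-2v(b)+v(b-\delta)$, and let $\Lambda(y)=(1-|y|)_+$. Then $\Delta_\delta|t|=2\delta\Lambda(t/\delta)$.

Define $A'=\Delta_\delta A$ for $|b|\le2$, and $A'=0$ otherwise. This kernel has rank at most $D$. For $|b|\le2$ it equals $2\delta\Lambda(t/\delta)+\Delta_\delta\mathcal R$, so

$$\|A'\|_2^2\le C(\delta^3+\alpha). \tag{8}$$

Almost every section $A'(x;\cdot)$ lies in one subspace of $L_2$ of dimension at most $D$. The associated Hilbert–Schmidt operator therefore also has rank at most $D$.

**Step 2: A test kernel.** Let $\psi=(-\Delta_1)^k\Lambda$. It is even, bounded, and supported on $[-(k+1),k+1]$. The Fourier transforms are

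$$\widehat\Lambda(\xi)=\frac{2-2\cos\xi}{\xi^2},\qquad\widehat\psi(\xi)=(2-2\cos\xi)^k\,\widehat\Lambda(\xi).$$

Both are nonnegative, so $\kappa=\int\psi\Lambda>0$ by Plancherel's theorem.

Set $\Psi(x;\omega,b)=\psi(t/\delta)$. On its support, $|t|\le(k+1)\delta\le1$, and hence $|b|\le2$. Shifting $b$ by $\pm\delta$ from this support stays inside $\Sigma_\delta$. Also $\|\Psi\|_2\le C\sqrt\delta$.

Since $b$ has density $1/6$, we obtain

$$\langle\Psi,A'\rangle\ge\frac{\kappa\delta^2}3-4\|\Psi\|_2\,\|\mathcal R\mathbf 1_{\Sigma_\delta}\|_2\ge\Big(\frac\kappa3-C\sqrt{c_0}\Big)\delta^2\ge\frac{\kappa\delta^2}6, \tag{9}$$

provided $c_0$ is small enough.

**Step 3: The operator norm.** Let $v$ be square-integrable on the unit ball and zero outside it. Set $(\Psi v)(\omega,b)=\mathbb E_x[\psi(t/\delta)v(x)]$.

Its Fourier transform in $b$, at frequency $\xi$, is a constant multiple of $\delta\,\widehat\psi(\delta\xi)\,\widehat v(\xi\omega)$. Plancherel's theorem and polar coordinates $\eta=\xi\omega$ give

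$$\|\Psi v\|_2^2=C\int_{\mathbb R^k}\delta^2\,\widehat\psi(\delta\|\eta\|)^2\,\|\eta\|^{1-k}\,|\widehat v(\eta)|^2\,d\eta\le C\delta^{k+1}\Big(\sup_{y>0}\widehat\psi(y)^2y^{1-k}\Big)\|v\|_2^2 .$$

The supremum is finite because $0\le\widehat\psi(y)\le\min\{y^{2k},4^k\}$. Thus $\|\Psi\|_{\rm op}^2\le C\delta^{k+1}$.

**Step 4: Combining the bounds.** The trace norm of $A'$ is at most $\sqrt D\,\|A'\|_2$. Hence $\langle\Psi,A'\rangle\le\|\Psi\|_{\rm op}\sqrt D\,\|A'\|_2$. By (8) and (9),

$$c\,\delta^4\le\delta^{k+1}D\,(\alpha+\delta^3).\qquad\square$$

### F.3 Proof of Theorem 7.1

Run the scheme on $\nu_0$, and let $A$ be the resulting random kernel. Averaging (1) over the queries $\{q_x\}$ gives

$$\mathbb E\|\mathcal R\|_2^2\le20\epsilon^2. \tag{10}$$

If $n$ is finite, we also obtain a pointwise bound. Fix $(\omega,b)$, put $\eta=1/(n+1)$, and consider the corpus that draws from $\nu_0$ with probability $1-\eta$ and returns $P_{\omega,b}$ otherwise.

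With probability $\eta(1-\eta)^n\ge1/(e(n+1))$, the whole sample comes from the first component and the test document from the second. Conditional on this event, the encoding has the same distribution as when the scheme is run on $\nu_0$. Squared errors are nonnegative, so (1) implies

$$\mathbb E\,\mathcal R(x;\omega,b)^2\le20e\,(n+1)\,\epsilon^2\qquad\text{for all }x,\omega,b. \tag{11}$$

Choose $\delta=K\epsilon\sqrt{\bar n}$, where $K$ is a large constant. There are two cases.

- If $\bar n=n+1$, integrating (11) over the slab gives $\mathbb E\|\mathcal R\mathbf 1_{\Sigma_\delta}\|_2^2\le C\delta\bar n\epsilon^2=C\delta^3/K^2$.
- If $\bar n=\epsilon^{-2/3}$, which includes $n=\infty$, then (10) gives $\mathbb E\|\mathcal R\mathbf 1_{\Sigma_\delta}\|_2^2\le20\epsilon^2=20\delta^3/K^3$.

Fix $K$ so that both bounds are at most $c_0\delta^3$. Since $\delta\le K\epsilon^{2/3}$, we have $\delta^3\le K^3\epsilon^2$. Also $\delta\le1/(k+2)$ once $\epsilon_0$ is small. Lemma F.1 now gives

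$$D\ge c\,\frac{(\epsilon\sqrt{\bar n})^{3-k}}{\epsilon^2}=c\,\epsilon^{-(d-2)}\,\bar n^{-(d-4)/2}.\qquad\square$$

### F.4 Proof of Theorem 7.2

Put $\delta=K\epsilon$, where $K$ is a large constant. For each $x$, let $\nu_x$ be the equal mixture of $\nu_0$ and of $\nu_0$ conditioned on $|t|\le(k+2)\delta$. Its density with respect to $\nu_0$ is bounded above and below, so the two measures have the same square-integrable functions.

Draw $G_0$ once. Let $V$ be the space of square-integrable functions of the form $P\mapsto\langle a,G_0(P)\rangle$. It has dimension at most $D_0$.

For each $x$, take the best approximation to $S(\{q_x\},\cdot)$ from $V$ in $L_2(\nu_x)$. It depends continuously on $x$. Multiplying by $\rho$ gives a random kernel $A$ of rank at most $D_0$.

When the scheme is run on $\nu_x$, its estimate is $\langle W^\top F(\{q_x\}),G_0(P)\rangle$, which almost surely belongs to $V$. The distribution of $G_0$ does not depend on $x$. Hence the best approximation also has expected squared error at most $\epsilon^2$ under $\nu_x$.

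Apply this bound to each half of the mixture and average over $x$. We obtain

$$\mathbb E\|\mathcal R\|_2^2\le40\epsilon^2,\qquad\mathbb E\|\mathcal R\mathbf 1_{\Sigma_\delta}\|_2^2\le C\delta\epsilon^2=C\delta^3/K^2 .$$

For large $K$ and small $\epsilon_0$, Lemma F.1 applies. It gives

$$D_0\ge\frac{c\,\delta^{3-k}}{40\epsilon^2+\delta^3}\ge c\,\epsilon^{-(d-2)}.\qquad\square$$
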